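# Efficient Estimation of Linear Functionals by a Probability Measure Which Has the Known Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a law on $[0,1]^d\times[0,1]^{d'}$, $d\ge d'$, with known uniform marginals and a density lying between two known positive constants. We ask whether one probability measure with exactly these marginals, computed from an iid sample without reference to $h$, can estimate $\int h\,dP$ efficiently for every $h$ of Hölder smoothness $s$. Put $s_*=\max\{d/2,\ (d+d')/2-2d'/d\}$. We construct such a measure when $s>s_*$, and also when $s=s_*$ and $d\ge5$. When $s<s_*$, every such estimator fails to be $\sqrt n$-consistent at a generic pair $(P,h)$. Below the threshold the minimax rate is $n^{-s/d}$, up to a logarithmic factor, if $s\le2$. It is $n^{-2/d-(s-2)/(d+d')}\exp\{-\Theta(\sqrt{\log n})\}$ if $s>2$.

*AMS subject classifications.* Primary 62G05, 62G20; secondary 62C20, 62H17.

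*Key words and phrases.* Marginal distributions, couplings, plug-in property, efficiency, minimax rates.

## 1. Introduction

Let $Z_l=(X_l,Y_l)$, $l=1,\dots,n$, be iid with law $P$, and let the marginal laws $F$ and $G$ be known. Write $Ph=\int h\,dP$. Bickel, Ritov and Wellner (1991), henceforth BRW, estimated $Ph$ efficiently for every square integrable $h$, assuming $P\ge\alpha F\times G$ for some $\alpha>0$. Their estimator is $\tilde P_nh$, where $\tilde P_n$ is the empirical measure $\mathbb P_n$ reweighted so as to agree with $F$ and $G$ on finite partitions. When $F$ and $G$ are continuous, $\tilde P_n$ does not have marginals $F$ and $G$. The same is true of the empirical likelihood weights of Wang and Peng (2023), while the least squares estimator of Peng and Schick (2002) is a corrected sample mean.

The purpose of the adjustment of Deming and Stephan (1940), on which BRW is based, was to produce one table which is consistent with the known totals and can be used for whatever question comes later. We study the continuous form of this requirement. Call an estimator $\hat P_n$ *proper* if it is always a probability measure with marginals $F$ and $G$. Can a proper estimator be efficient?

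Neither half of the requirement is costly alone. The weights in $\tilde P_n$ are positive with probability tending to 1. The signed measure
$$\tilde P_n+(F-\tilde P_{n,X})\times G+F\times(G-\tilde P_{n,Y})$$
has the right marginals, and it is efficient for all bounded $h$, because adding $a(x)+b(y)$ to $h$ does not change the efficient influence function.

Together the two halves have a cost, which we determine for uniform marginals on cubes of dimensions $d\ge d'$ and for densities between $\alpha$ and $1/\alpha$. Put $D=d+d'$ and
$$\kappa(s)=\begin{cases}s/d,&s\le2,\\ 2/d+(s-2)/D,&s>2.\end{cases}\tag{1.1}$$
For functions $h$ of Hölder smoothness $s$, the minimax error of proper estimators has exponent $\min\{1/2,\kappa(s)\}$. The equation $\kappa(s)=1/2$ has the solution
$$s_*=\max\{d/2,\ D/2-2d'/d\}.\tag{1.2}$$
A single proper estimator is efficient for all $s>s_*$, and none is even $\sqrt n$-consistent throughout the model when $s<s_*$. For $s>2$ we also find the order of the subpolynomial correction to the rate. It is favorable, and so the threshold itself is attained when $d\ge5$. For example, if $d=d'\ge5$, proper efficient estimation is possible if and only if $s\ge d-2$. We leave open the case $s=s_*$, $d\le4$.

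Some proper estimators are already available. For $d=d'=1$ there is the empirical beta copula of Segers, Sibuya and Tsukahara (2017). It shares the limit of the empirical copula, which BRW point out is in general inefficient. For vector marginals the closest work is that of Kim, Kim and Park (2026), who project $\mathbb P_n$ in Wasserstein distance onto a set of couplings, using the shadow of Eckstein and Nutz (2022). With the marginals known, their bounds and those of Dudley (1969) give error $O(n^{-1/d})$ for Lipschitz $h$ when $d\ge3$. Projection in the dual Hölder norm is $\sqrt n$-consistent for $s>D/2$, by the usual entropy bounds. To our knowledge, neither efficiency nor lower bounds for individual functionals have been obtained for proper estimators with vector marginals.

Our question is a relative of the plug-in problem of Bickel and Ritov (2003), in which efficiency for many functionals competes with a good rate for the density. Here it competes with membership in the model. A bias of order $n^{-2/d}$ is familiar from nearest neighbor matching [Abadie and Imbens (2006)], and Holzmann and Meister (2024) reduce the matching bias by signed weights. Our results show how much of this bias can be removed while the measure stays positive.

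Several devices in the proofs are borrowed. We use linear binning [see Hall and Wand (1996)]. We correct a residual repeatedly with fresh subsamples, as in the golfing scheme of Gross (2011). This inverts an unknown density without estimating it, in the spirit of the higher order influence functions of Robins, Li, Tchetgen and van der Vaart (2008). The lower bound uses polynomial extrapolation, which is related to the moment matching of Lepski, Nemirovski and Spokoiny (1999). Stretched exponential factors also occur in the bounds of Aronow and Lopatto (2026) for variance estimation under a rough design.

## 2. The estimator

Let $\mathbb X=[0,1]^d$ and $\mathbb Y=[0,1]^{d'}$, with $d\ge d'\ge1$. Let $\mathbf P$ be the set of probability measures on $\mathbb X\times\mathbb Y$ such that

(P1) both marginals are uniform.

For a fixed $\alpha\in(0,1)$, let $\mathbf Q_\alpha$ consist of those $P\in\mathbf P$ having a Lebesgue density $p$ with

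(P2) $\alpha\le p\le1/\alpha$.

A proper estimator is a measurable, possibly randomized, function of the sample with values in $\mathbf P$.

For $s>0$ let $k=\lceil s\rceil-1$. The norm $\|h\|_{(s)}$ of $C^s$ is the largest of the supremum norms of the partial derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. The minimax risk of proper estimators is
$$R_n(s)=\inf_{\hat P_n\text{ proper}}\ \sup_{P\in\mathbf Q_\alpha}\ \sup_{\|h\|_{(s)}\le1}E_P|\hat P_nh-Ph|.$$

By Lemma 1 and Section 4 of BRW, the functions $a(x)+b(y)$ with square integrable components form a closed subspace of $L_2(P)$. If $u+v$ is the projection of $h$ onto it, the efficient influence function is $\tilde l_h=h-u-v$. We call $\hat P_n$ *efficient at* $(P,h)$ if
$$\sqrt n(\hat P_nh-Ph)=n^{-1/2}\sum_{l=1}^n\tilde l_h(Z_l)+o_p(1).\tag{2.1}$$

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to Lebesgue measure. Constants $c,C$ depend only on $\alpha,d,d'$ and $s$, unless stated otherwise. The construction below is for large $n$; for the remaining $n$ take $\hat P_n=F\times G$.

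*Partitions.* Let $[t]$ be the largest power of $1/2$ not exceeding $t$. Put $\eta=\alpha/(4D^2)$ and
$$r=\big[(n^{-1}\log^8n)^{1/d}\big],\qquad \delta=\big[n^{-1/D}e^{-\eta\sqrt{\log n}}\big],\qquad \Delta=\big[(n^{-1}\log^8n)^{1/D}\big].\tag{2.2}$$
Then $r<\delta<\Delta$ and $r/\delta=n^{-\beta+o(1)}$, where $\beta=1/d-1/D\ge D^{-2}$. Dyadic cubes of side $r$ are *cells*, and those of side $\omega\in\{\delta,\Delta\}$ are *$\omega$-blocks*. A *row* is the product of a dyadic cube of side $r$ in $\mathbb X$ with $\mathbb Y$. *Columns* are defined symmetrically.

Let $\mathbf S$ be the space of functions constant on cells, and let $S$ be the orthogonal projection onto it. Let $\mathbf H\subset\mathbf S$ consist of the additive functions $a(x)+b(y)$. Write $E_Xf=\int f\,dy$ and $E_Yf=\int f\,dx$. The projection of $\mathbf S$ onto $\mathbf H$ is
$$\Pi_0f=E_Xf+E_Yf-\textstyle\int f,$$
and $f\in\mathbf S$ has uniform marginals exactly when $\Pi_0f=1$.

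Let $\mathbf V_\omega$ consist of the functions $Sq$, where $q$ is on each $\omega$-block a polynomial of degree at most $D$ in each coordinate. Let $\Lambda_\omega$ and $\Pi_\omega$ be the orthogonal projections of $\mathbf S$ onto $\mathbf V_\omega$ and $\mathbf V_\omega+\mathbf H$. For $f\in\mathbf S$, let $\Gamma f$ be the piecewise polynomial $q$ of this kind on the $\delta$-blocks for which $Sq=\Lambda_\delta f$. Its uniqueness is checked in Section 5.

*Binning.* For $t\in[0,1]$, consider the dyadic interval of length $\delta$ containing $t$, and its dyadic subintervals of length $r$. If $t$ lies between the midpoints of two adjacent subintervals, let $k_1(t,\cdot)$ be the mixture of the uniform densities on these two which has mean $t$. Otherwise let $k_1(t,\cdot)$ be uniform on the end subinterval containing $t$. As $t$ varies, each subinterval receives total weight $r$, so $k_1$ integrates to 1 in each argument. Put
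$$k(z,z')=\prod_{i=1}^Dk_1(z_i,z_i'),\qquad Kf(z)=\int k(z,z')f(z')\,dz'.$$
Then $KS=K$. The density $k(z,\cdot)$ is carried by the $\delta$-block of $z$, within distance $2r$ of $z$ in each coordinate. Its mean is $z$ unless $z$ is within $r/2$ of the boundary of that block.

*Subsamples.* Put $\theta=1-\alpha^2$, $\lambda=1-\alpha^2/2$ and
$$T=\Big\lceil\frac{\log n}{\log(1/\lambda)}\Big\rceil,\qquad J=\Big\lceil\frac{D\log(\Delta/\delta)}{\log(1/\theta)}\Big\rceil.$$
Split the data into subsamples $0,1,\dots,T$. The last $T$ each have size $n_1=\lfloor n/\log^2n\rfloor$, and subsample 0 has size $n_0=n-Tn_1\sim n$. Let $\mathbb P^{(t)}$ be their empirical measures, and define
$$\hat p_t=\int k(z,\cdot)\,d\mathbb P^{(t)}(z)\in\mathbf S.$$
Finally, set $\gamma_t=\lambda^t/\log^2n$ for $1\le t\le T+1$, and $\gamma_0=1-\sum_{t=1}^{T+1}\gamma_t$.

*The recursion.* We keep track of two residuals. The first, $\sigma_t$, is the error in the marginals which remains to be removed. The second, $\rho_t$, is the part of a correction for binning which remains to be realized by reweighting. Put $\sigma_0=\gamma_0(1-\Pi_0\hat p_0)$, and define $\rho_0\in\mathbf S$ by
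$$\langle\rho_0,f\rangle=\mathbb P^{(0)}\{(I-K)\Gamma(I-\Pi_0)f\},\qquad f\in\mathbf S.\tag{2.3}$$
Let $\Pi^{(t)}=\Pi_\delta$ for $t\le J$ and $\Pi^{(t)}=\Pi_\Delta$ for $t>J$. For $t=1,\dots,T$, set
$$\sigma_t=\Pi_0\{(1-\alpha\hat p_t)\sigma_{t-1}\}+\gamma_t(1-\Pi_0\hat p_t),\qquad \rho_t=\Pi^{(t)}\{(1-\alpha\hat p_t)\rho_{t-1}\}.\tag{2.4}$$
Then put
$$\hat p=\gamma_0\hat p_0+\sum_{t=1}^T(\gamma_t+\alpha\sigma_{t-1}+\alpha\rho_{t-1})\hat p_t+(\gamma_{T+1}+\sigma_T+\rho_T).\tag{2.5}$$
The estimator $\hat P_n$ has density $\hat p$ if $\hat p\ge0$, and is $F\times G$ otherwise. It depends on $\alpha$, but not on $h$ or $s$.

**THEOREM 1.** *The estimator $\hat P_n$ is proper and has the following properties.*

(i) *If $0<s\le D$, $P\in\mathbf Q_\alpha$ and $\|h\|_{(s)}\le1$, then for $n\ge2$*
$$E_P|\hat P_nh-Ph|\le C\{n^{-1/2}+b_n(s)\},$$
*where*
$$b_n(s)=\begin{cases}(n^{-1}\log^8n)^{s/d},&s\le2,\\ n^{-\kappa(s)}\exp\{-\tfrac12\eta(s-2)\sqrt{\log n}\},&s>2.\end{cases}$$

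(ii) *If $s>s_*$, or if $s=s_*$ and $d\ge5$, then $\hat P_n$ is efficient at every $(P,h)\in\mathbf Q_\alpha\times C^s$.*

For the converse, give $\mathbf Q_\alpha$ the $L_1$ metric. Then $\mathbf Q_\alpha\times C^s$ is a complete metric space.

**THEOREM 2.** *Suppose that $0<s\le s_*$.*

(i) *For large $n$,*
$$R_n(s)\ge\begin{cases}c\,n^{-s/d},&s\le2,\\ n^{-\kappa(s)}\exp(-C\sqrt{\log n}),&s>2.\end{cases}$$

(ii) *For any sequence of proper estimators $\hat P_n$ and any $\kappa'>\kappa(s)$,*
$$\limsup_{n\to\infty}\Pr\nolimits_P\big(|\hat P_nh-Ph|>n^{-\kappa'}\big)=1$$
*for all $(P,h)$ in a dense $G_\delta$ subset of $\mathbf Q_\alpha\times C^s$. In particular, if $s<s_*$, then $\hat P_nh$ is not $\sqrt n$-consistent for a generic $(P,h)$.*

**COROLLARY.** *As $n\to\infty$:*

(i) *$R_n(s)\asymp n^{-1/2}$ if $s>s_*$, or if $s=s_*$ and $d\ge5$;*

(ii) *$cn^{-s/d}\le R_n(s)\le Cn^{-s/d}(\log n)^{8s/d}$ if $s\le\min\{2,d/2\}$;*

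(iii) *$n^{-\kappa(s)}e^{-C\sqrt{\log n}}\le R_n(s)\le n^{-\kappa(s)}e^{-c\sqrt{\log n}}$ if $2<s<s_*$.*

**Remarks and further problems.**

1. *The form of the rate.* The marginal of $X$ forces a proper estimator to move mass a distance of about $r\approx n^{-1/d}$ from the data. Positivity turns this into a second order bias. Reweighting can cancel the bias on scales at which observations have neighbors in the joint space, that is, down to about $\delta\approx n^{-1/D}$. What remains is $r^2\delta^{s-2}$. The stretched exponential factor arises because rare clusters of observations allow the cancellation to continue slightly below $n^{-1/D}$.

2. *Other marginals.* Suppose that $F$ and $G$ have positive $C^\infty$ densities on the closed cubes. Successive conditional distribution functions map them to uniform laws by smooth diffeomorphisms, which change Hölder norms by bounded factors. The results therefore carry over, with $p=dP/d(F\times G)$.

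3. *Assumption* (P2). The lower bounds on $R_n(s)$ hold a fortiori in the larger model of BRW, where $p$ is only bounded below. Our proof of Theorem 1 uses the upper bound on $p$, and we do not know the rates without it.

4. *Remaining gaps.* We have not determined the power of $\log n$ in part (ii) of the corollary or the constant in the exponent in part (iii). Nor have we decided whether (2.1) can hold throughout $\mathbf Q_\alpha\times C^{d/2}$ when $d\le4$.

## 3. Proof of Theorem 1

Put $\bar p=E\hat p_t$ and $\xi_t=\hat p_t-\bar p$. Since $k_1$ is doubly stochastic, $\bar p$ has uniform marginals and lies between $\alpha$ and $1/\alpha$. Hence
$$0\le1-\alpha\bar p\le\theta.\tag{3.1}$$
For nonrandom $f\in\mathbf S$ we have $\langle\xi_t,f\rangle=(\mathbb P^{(t)}-P)Kf$. Since $P(Kf)^2\le\langle\bar p,f^2\rangle$,
$$E\langle\xi_t,f\rangle=0,\qquad E\langle\xi_t,f\rangle^2\le\|f\|_2^2/(\alpha n_1).\tag{3.2}$$

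Write $\hat p=p^\sigma+p^\rho$, where
$$p^\rho=\alpha\sum_{t=1}^T\rho_{t-1}\hat p_t+\rho_T.$$
Fix $P\in\mathbf Q_\alpha$, $0<s\le D$ and $\|h\|_{(s)}\le1$, and put $g=Sh$. Let $\bar l$ be the residual of $g$ after projection onto $\mathbf H$ in $L_2(\bar p)$. Thus
$$g-\bar l\in\mathbf H,\qquad\langle\bar p\,\bar l,f\rangle=0\ \text{ for }f\in\mathbf H,\qquad\|\bar l\|_2\le1/\alpha.\tag{3.3}$$

The theorem rests on six lemmas, whose proofs are in Section 5. The first five hold for all large $n$, uniformly in $P$ and $h$.

**The six lemmas.**

**LEMMA 1.** *Let $\Pi$ be $\Pi_0$ or $\Pi_\Delta$, and let $\varepsilon>0$. There is a norm $N$ on $\mathbf S$ such that $N(f)\le N(f')$ whenever $|f|\le|f'|$, and*
$$c_\varepsilon\|f\|_\infty\le N(f)\le2\|f\|_\infty,\qquad N(\Pi f)\le(1+\varepsilon)N(f).$$
*The constant $c_\varepsilon>0$ does not depend on $n$.*

**LEMMA 2.**

(i) $\|E\rho_0\|_\infty\le C(r/\delta)^2$.

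(ii) $\operatorname{Var}\langle\rho_0,f\rangle\le C(r/\delta)^2\|f\|_2^2/n$ *for* $f\in\mathbf S$.

(iii) $\|\rho_0\|_\infty\le C(r/\delta)\max_B\mathbb P^{(0)}(B)/\delta^D$, *the maximum being over $\delta$-blocks.*

(iv) $|Ph-\langle\bar p+E\rho_0,g\rangle|\le C\delta^s(r/\delta)^{\min(s,2)}$.

**LEMMA 3.** *We always have $\Pi_0p^\sigma=1$ and $\Pi_0p^\rho=0$. The event*
$$\Omega_n=\{\|\sigma_t\|_\infty+\|\rho_t\|_\infty\le\gamma_{t+1}\text{ for }0\le t\le T\}$$
*has probability at least $1-1/n$.*

**LEMMA 4.** *There is a random variable $U$ with $EU^2\le C/(n\log^2n)$ such that, on $\Omega_n$,*
$$\langle p^\sigma-\bar p,g\rangle=\gamma_0\mathbb P^{(0)}K\bar l+U.$$

**LEMMA 5.** *There is a random variable $U'$ with $EU'^2\le C/(n\log^2n)$ such that, on $\Omega_n$,*
$$|\langle p^\rho-E\rho_0,g\rangle-U'|\le Cr^2\delta^{s-2}.$$

**LEMMA 6.** *For fixed $P$ and $h$, $\|K\bar l-\tilde l_h\|_2\to0$.*

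**PROOF OF THEOREM 1.** By Lemma 3, $\hat p$ has uniform marginals, so $\hat P_n$ is proper. On $\Omega_n$ every weight in (2.5) is nonnegative, and hence $\hat P_nh=\langle\hat p,g\rangle$. Lemmas 2(iv), 4 and 5 then give, on $\Omega_n$,
$$\big|\hat P_nh-Ph-\gamma_0\mathbb P^{(0)}K\bar l\big|\le|U|+|U'|+C\delta^s(r/\delta)^{\min(s,2)}.\tag{3.4}$$
By (2.2), the last term is at most $Cb_n(s)$. By (3.3), $\mathbb P^{(0)}K\bar l$ has mean 0 and variance at most $C/n$. Off $\Omega_n$ the error is at most 2. This proves (i).

For (ii) we may assume that $s\le D$ and $\|h\|_{(s)}\le1$. The hypothesis gives $b_n(s)=o(n^{-1/2})$; note here that $s_*>2$ when $d\ge5$. The difference $\gamma_0\mathbb P^{(0)}K\bar l-\mathbb P_n\tilde l_h$ is a sum of independent centered variables. Its variance is $o(1/n)$ by Lemma 6, since $\gamma_0\to1$ and $n_0/n\to1$. Thus (3.4) implies (2.1). □

## 4. Lower bounds

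We choose $P$ and $h$ together at random. The true value $Ph$ will be nearly 0, while the posterior mean of $h$ will be nonnegative and vanish quadratically at the observations. A proper estimator cannot keep its mass close enough to these zeros. The main point is to arrange this with densities close to a given one.

**PROPOSITION 1.** *Suppose that $0<s\le s_*$. Let $p_0$ be the density of a member of $\mathbf P$, constant on the cubes of some dyadic grid. Let $0<a\le1/2$ satisfy $\alpha\le(1\pm a)p_0\le1/\alpha$. For each large $n$ there is a finite family $(P_\tau,h_\tau)$ with*
$$P_\tau\in\mathbf Q_\alpha,\qquad|p_\tau-p_0|\le ap_0,\qquad\|h_\tau\|_{(s)}\le1,$$
*having the following property. If $\tau$ is uniformly distributed and the sample is drawn from $P_\tau$, then*
$$\inf_{\hat P_n\text{ proper}}\Pr\big(\hat P_nh_\tau-P_\tau h_\tau\ge\underline b_n\big)\to1.$$
*Here $\underline b_n=cn^{-s/d}$ if $s\le2$, and $\underline b_n=n^{-\kappa(s)}\exp(-C\sqrt{\log n})$ if $s>2$. The constants may depend on $a$.*

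**PROOF.** In this proof $\delta$ is given a new value, and a block is a dyadic cube of side $\delta$. If $s\le2$, take
$$\delta=[(2n)^{-1/d}],\qquad m=2d,\qquad\varepsilon=1.$$
If $s>2$, so that $d\ge5$, take
$$\delta=\big[(n^{-1}e^{-\sqrt{\log n}})^{1/D}\big],\qquad m=\lceil2\sqrt{\log n}\,\rceil,\qquad\varepsilon=(n\delta^d\log^2n)^{-2/d}.$$
In both cases
$$n(n\delta^D/\alpha)^m\to0,\qquad A^m\delta^{d/2}/\varepsilon\to0\quad\text{for each fixed }A.\tag{4.1}$$
For the second limit when $s>2$, note that $\delta^{d/2}=n^{-d/(2D)+o(1)}$, $\varepsilon=n^{-2d'/(dD)+o(1)}$ and $d^2>4d'$. For large $n$, $p_0$ is constant on blocks.

*The densities.* Let $M=2^D$. Let $\phi=(\phi_1,\dots,\phi_M)$ list the products over $i=1,\dots,D$ of a factor $\cos(2\pi z_i/\delta)$ or $\sin(2\pi z_i/\delta)$. Then
$$\phi(z)\cdot\phi(z')=\prod_{i=1}^D\cos\{2\pi(z_i-z_i')/\delta\}.\tag{4.2}$$
Let $\mathbb T$ consist of $m+1$ equally spaced points from $-a/M$ to $a/M$. Choose $\tau_B$ uniformly from $\mathbb T^M$, independently for each block $B$, and put
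$$p_\tau(z)=p_0(z)\{1+\tau_B\cdot\phi(z)\},\qquad z\in B.$$
Each $\phi_j$ integrates to 0 over a period in any one coordinate. Hence $P_\tau\in\mathbf Q_\alpha$, and $P_\tau(B)\le\delta^D/\alpha$.

*The functions.* Let $L_t$, $t\in\mathbb T$, be the Lagrange polynomials for the nodes $\mathbb T$. For $t\in\mathbb T^M$ and $w\in\mathbb R^M$, put
$$H(t,w)=(m+1)^M\prod_{j=1}^ML_{t_j}(w_j).$$
For every polynomial $q$ of degree at most $m$ in each variable,
$$E\{H(\tau_B,w)q(\tau_B)\}=q(w).\tag{4.3}$$
The nodes have spacing $2a/(Mm)$, and $i!(m-i)!\ge m!/2^m$. It follows that $|L_t|\le(2eM/a)^m$ on $[-1,1]$.

Let $\zeta:\mathbb R^D\to[0,1]$ be obtained by rescaling a fixed smooth periodic function, so that it has period $\delta$ in each coordinate. We require that $\zeta$ vanish near the boundaries of the blocks, and that $\zeta=1$ wherever all coordinates are at least $\delta/(20D)$ from $\delta\mathbb Z$. Every coordinate is uniform under every $Q\in\mathbf P$, so
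$$Q(\zeta<1)\le1/10,\qquad Q\in\mathbf P.\tag{4.4}$$
Define
$$f_\tau(z)=\zeta(z)H(\tau_B,-\phi(z)),\qquad z\in B.$$
The second factor is a trigonometric polynomial of degree at most $Mm$ in each $2\pi z_i/\delta$. By Bernstein's inequality for trigonometric polynomials, there is a constant $A$ such that all derivatives of $f_\tau$ of order $j\le\lceil s\rceil$ are bounded by $A^m\delta^{-j}$. Enlarging $A$, we obtain
$$\|f_\tau\|_\infty\le A^m,\qquad\|f_\tau\|_{(s)}\le A^m\delta^{-s}.$$
We take $h_\tau=A^{-m}\delta^sf_\tau$.

*The true value.* By (4.2) and (4.3),
$$E(P_\tau f_\tau)=\int p_0\,\zeta\,(1-\phi\cdot\phi)=0.$$
The blocks contribute independently, so $\operatorname{Var}(P_\tau f_\tau)\le A^{2m}\delta^D/\alpha$. By (4.1),
$$P_\tau f_\tau=o_p(\varepsilon).\tag{4.5}$$

*The posterior mean.* Let $\mathcal D$ denote the sample together with any randomization used by $\hat P_n$, and let $N_B$ be the number of observations in $B$. Given $\mathcal D$, the $\tau_B$ are independent, with probabilities proportional to
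$$q_B(t)=\prod_{Z_l\in B}\{1+t\cdot\phi(Z_l)\},\qquad0<q_B(t)\le2^{N_B}\ \text{ on }\mathbb T^M.$$
By (4.1),
$$\Pr\big(\max_BN_B>m\big)\le\sum_B\{nP_0(B)\}^{m+1}\le n(n\delta^D/\alpha)^m\to0.$$
When all $N_B\le m$, we may apply (4.3) to $q_B$. Put $W(x)=1-\prod_{i\le d}|\cos(2\pi x_i/\delta)|$. For $z=(x,y)\in B$, (4.2) gives
$$E\{f_\tau(z)\mid\mathcal D\}=\zeta(z)\,\frac{q_B(-\phi(z))}{|\mathbb T^M|^{-1}\sum_tq_B(t)}\ \ge\ \zeta(z)\prod_{Z_l\in B}\tfrac12W(x-X_l).\tag{4.6}$$
Let $w(x)\ge0$ be the minimum of the last product over the $\delta^{-d'}$ blocks whose projection on $\mathbb X$ contains $x$. An empty product is 1.

*The set where $w$ is small.* We claim that
$$\Pr\big(F\{w<\varepsilon\}\le1/2\big)\to1.\tag{4.7}$$
If $s\le2$, then $w=1$ outside the projections of the occupied blocks. These have total volume at most $n\delta^d\le1/2$.

Now suppose that $s>2$. We have $1-\cos t\ge4t^2/\pi^2$ on $[0,\pi/2]$, and $W(x)\ge1-|\cos(2\pi x_i/\delta)|$ for every $i$. Thus, if $X'$ is uniform on a cube of side $\delta$,
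$$\Pr\{W(x-X')\le t\}\le t^{d/2},\qquad0\le t\le1.$$
With $\nu=d/2-1/\log n$, this gives $EW(x-X')^{-\nu}\le(d/2)\log n$. For fixed $x$, $\tau$ and $B$, it follows that
$$\mu=\int_B\{2/W(x-x')\}^\nu\,dP_\tau(x',y')\le C\delta^D\log n,$$
and in particular $n\mu\to0$. The product in (4.6) can be less than $\varepsilon$ only if $N_B\ge1$. By Markov's inequality, this has probability at most
$$\varepsilon^\nu\big[\{1-P_\tau(B)+\mu\}^n-\{1-P_\tau(B)\}^n\big]\le2n\mu\varepsilon^\nu.$$
Sum over the $\delta^{-d'}$ blocks and integrate over $x$. Since $\varepsilon^{-1/\log n}$ is bounded,
$$E\,F\{w<\varepsilon\}\le Cn\delta^d\varepsilon^{d/2}\log n=C/\log n.$$
This proves (4.7).

*Conclusion.* The measure $\hat P_n$ is nonnegative and has first marginal $F$. By (4.4), (4.6) and (4.7), with probability tending to 1,
$$E(\hat P_nf_\tau\mid\mathcal D)\ge\varepsilon\,(1-\tfrac1{10}-\tfrac12)=\tfrac25\varepsilon.$$
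The marginal constraint also gives $\hat P_n(B)\le\delta^d$. By conditional independence of the blocks,
$$\operatorname{Var}(\hat P_nf_\tau\mid\mathcal D)\le A^{2m}\sum_B\hat P_n(B)^2\le A^{2m}\delta^d=o(\varepsilon^2).$$
Together with (4.5), this shows that $\hat P_nf_\tau-P_\tau f_\tau\ge\varepsilon/5$ with probability tending to 1. None of the bounds depends on $\hat P_n$. Finally, $A^{-m}\delta^s\varepsilon/5\ge\underline b_n$ for suitable constants. □

**PROOF OF THEOREM 2.** Part (i) follows from Proposition 1 with $p_0=1$ and $a=\min\{1/2,1-\alpha\}$.

For (ii), let $O_j$ be the set of $(P,h)$ such that, for some $n\ge j$,
$$\Pr\nolimits_P\big(|\hat P_nh-Ph|>n^{-\kappa'}\big)>1-2/j.$$
For fixed $n$, the law of the sample is continuous in $P$ in total variation. The error $\hat P_nh-Ph$ is continuous in $(P,h)$, uniformly over samples. The displayed probability is therefore lower semicontinuous, and $O_j$ is open.

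We show that $O_j$ is dense. Dyadic step densities with uniform marginals and $\alpha<p_0<1/\alpha$ are dense in $\mathbf Q_\alpha$: average over a fine grid and mix with the uniform density. Fix such a $p_0$, a function $h_0\in C^s$ and a small $a>0$. Apply Proposition 1, and consider the pairs
$$\big(P_\tau,\ h_0+(i/j)\,a\,h_\tau\big),\qquad i=1,\dots,j.$$
In each component they are within $a$ of $(P_0,h_0)$. For large $n$ we have $(a/j)\underline b_n>2n^{-\kappa'}$. On the event in Proposition 1, at most one of the $j$ functions can then be estimated with error at most $n^{-\kappa'}$. Averaging over $\tau$ and $i$ shows that one of the pairs belongs to $O_j$.

By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$. If $s<s_*$, we may take $\kappa'<1/2$. □

**PROOF OF THE COROLLARY.** Only the bound $R_n(s)\ge cn^{-1/2}$ is not contained in the theorems. Let $f=\cos(2\pi x_1)\cos(2\pi y_1)$, and apply Le Cam's two point bound to the densities $1\pm n^{-1/2}f$, with $h=f/\|f\|_{(s)}$. □

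## 5. Proofs of the lemmas

For a set $A$, write $\operatorname{av}_Af$ for the average of $f$ over $A$, and put $\|f\|_A=(\operatorname{av}_Af^2)^{1/2}$.

Let $q$ be a polynomial of degree at most $D$ in each coordinate on an $\omega$-block $B$. Equivalence of norms in finite dimensions gives
$$\sup_B|q|\le C\|q\|_B,\qquad\sup_B|q-Sq|\le C(r/\omega)\sup_B|q|.$$
Hence $\sup_B|q|\le C\|Sq\|_B$ for large $n$, and $\Gamma$ is well defined. Taking $Sq=\Lambda_\omega f$, we have $\|Sq\|_B^2=\operatorname{av}_B(fSq)\le\sup_B|q|\operatorname{av}_B|f|$. Therefore
$$\sup_B|\Lambda_\omega f|\le C\operatorname{av}_B|f|,\qquad\sup_B|\Gamma f|\le C\operatorname{av}_B|f|\quad(\text{the latter for }\omega=\delta).\tag{5.1}$$

The projection $\Lambda=\Lambda_\omega$ is the tensor product of a projection in $x$ and a projection in $y$, each of which fixes constants. Thus $\Lambda$, $E_X$ and $E_Y$ commute, and $E_XE_Y(I-\Lambda)=0$. For $\Pi=\Pi_\omega$ it follows that
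$$\Pi=\Lambda+E_X(I-\Lambda)+E_Y(I-\Lambda)=E_X+E_Y+(I-E_X-E_Y)\Lambda.\tag{5.2}$$
The three terms in the middle expression are mutually orthogonal projections. The same formula holds for $\Pi_0$, with $\Lambda f=\int f$ and the whole cube as the only block. In all cases
$$\|\Pi f\|_\infty\le C\max\{\operatorname{av}_A|f|:A\text{ is a row, a column or a block}\}.\tag{5.3}$$

**PROOF OF LEMMA 1.** If $A\times A'$ is a block, call $A\times\mathbb Y$ and $\mathbb X\times A'$ *slabs*. Put $N_0(f)=\|f\|_2$ and $N_4(f)=\|f\|_\infty$. Let $N_1(f)$, $N_2(f)$ and $N_3(f)$ be the maxima of $\|f\|_A$ over, respectively, slabs, blocks, and rows and columns.

Clearly $N_0(\Pi f)\le N_0(f)$. The operator $\Lambda+E_X(I-\Lambda)$ is an orthogonal projection which commutes with restriction to a slab $A\times\mathbb Y$. The remaining term $E_Y(I-\Lambda)f$ depends only on $y$ and has $L_2$ norm at most $N_0(f)$. By this and symmetry,
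$$N_1(\Pi f)\le N_1(f)+N_0(f).$$
On a block, $\Lambda$ is a contraction. The function $E_X(I-\Lambda)f$ has the same root mean square on $A\times A'$ as on $A\times\mathbb Y$, where it is at most $N_1(f)$. Hence
$$N_2(\Pi f)\le N_2(f)+2N_1(f).$$
Finally, $\|\Lambda f\|_\infty\le CN_2(f)$ and $\|E_Xf\|_\infty,\|E_Yf\|_\infty\le N_3(f)$. The last expression in (5.2) gives
$$N_3(\Pi f)\le N_3(f)+N_0(f)+CN_2(f),\qquad N_4(\Pi f)\le2N_3(f)+CN_2(f).$$

Thus $N_i(\Pi f)\le N_i(f)+C_0\sum_{j<i}N_j(f)$ for $i=0,\dots,4$. Put $N=\sum_{i=0}^4a^iN_i$ with $0<a\le1/2$. Then $N(\Pi f)\le(1+2C_0a)N(f)$ and $a^4\|f\|_\infty\le N(f)\le2\|f\|_\infty$. Take $a\le\varepsilon/(2C_0)$. □

**PROOF OF LEMMA 2.** For a $\delta$-block $B$, let $\|f\|_{(t),B}$ be the $C^t$ norm of $f$ after $B$ is rescaled to the unit cube. We have
$$\operatorname{av}_B|(I-K)f|\le C(r/\delta)^t\|f\|_{(t),B},\qquad0<t\le2.\tag{5.4}$$
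For $t\le1$ this holds even pointwise, because $k$ is local. For $t>1$, expand $f$ to first order. The linear term drops out except on a boundary layer of relative volume at most $Dr/\delta$, where it is at most $C(r/\delta)\|f\|_{(t),B}$.

By (5.1) and equivalence of norms, $\|\Gamma f\|_{(2),B}\le C\operatorname{av}_B|f|$. Therefore
$$|P(I-K)\Gamma f|\le C(r/\delta)^2\|f\|_1,\qquad\sup_B|(I-K)\Gamma f|\le C(r/\delta)\operatorname{av}_B|f|.$$
The operator $I-\Pi_0$ has norm at most 4 on $L_1$ and at most 1 on $L_2$. In view of (2.3), the first inequality gives (i) by duality. The second gives (ii), and (iii) by duality.

For (iv), put $h^\circ=h-E_Xh-E_Yh+\int h$. Then $\|h^\circ\|_{(s)}\le4$ and $Sh^\circ=(I-\Pi_0)g$. The operator $K$ maps a function of $x$ alone to a function of $x$ alone with the same integral, and likewise for $y$. By (P1),
$$Ph-\langle\bar p,g\rangle=P(I-K)h=P(I-K)h^\circ.$$
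The quantity to be bounded is thus $P(I-K)(h^\circ-\Gamma Sh^\circ)$.

On $B$, write $h^\circ=q+f$, where $q$ is a Taylor polynomial of degree $\lceil s\rceil-1$ and $\|f\|_{(s),B}\le C\delta^s$. Since $\Gamma S$ acts blockwise and fixes $q$, we have $h^\circ-\Gamma Sh^\circ=f-\Gamma Sf$ on $B$. By (5.1), this function has $\|\cdot\|_{(\min(s,2)),B}$ norm at most $C\delta^s$. Now apply (5.4) and (P2). □

**PROOF OF LEMMA 3.** Since $\sigma_{t-1}\in\mathbf H$ and $\Pi_0\Pi^{(t)}=\Pi_0$, the recursion (2.4) gives
$$\Pi_0\{(\gamma_t+\alpha\sigma_{t-1})\hat p_t\}=\gamma_t+\sigma_{t-1}-\sigma_t,\qquad\Pi_0(\alpha\rho_{t-1}\hat p_t)=\Pi_0\rho_{t-1}-\Pi_0\rho_t.$$
Also $\Pi_0(\gamma_0\hat p_0)=\gamma_0-\sigma_0$, and $\Pi_0\rho_0=0$ by (2.3). Summing proves the first assertion.

*Concentration.* Let $\Pi$ be $\Pi_0$ or $\Pi_\Delta$, and let $w\in\mathbf S$ be nonrandom. The value of $\Pi(w\xi_t)$ on a cell $A$ is $(\mathbb P^{(t)}-P)K(w\pi)$, where $\pi=\Pi(1_A/|A|)$. By (5.3),
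$$\|\pi\|_2^2=\operatorname{av}_A\pi\le\|\pi\|_\infty\le C(r^{-d}+\Delta^{-D})\le Cn/\log^8n.$$
There are at most $n^2$ cells, and each subsample has at least $n_1$ points. Bernstein's probability inequality therefore shows that, with probability at least $1-n^{-3}$,
$$\|\Pi(w\xi_t)\|_\infty\le C\|w\|_\infty\log^{-5/2}n.\tag{5.5}$$
We use (5.5) with $w=1$ and, conditionally on the earlier subsamples, with $w=\sigma_{t-1}$ and $w=\rho_{t-1}$.

A $\delta$-block has expected count at most $1/\alpha$, and there are at most $n^2$ such blocks. With probability at least $1-n^{-3}$, none of them contains more than $\log n$ observations. In that case
$$\operatorname{av}_B\hat p_t=\mathbb P^{(t)}(B)/\delta^D\le C(\log n)^3e^{D\eta\sqrt{\log n}}\quad\text{for all }B\text{ and }t.\tag{5.6}$$
Since $T=O(\log n)$, all these events hold together with probability at least $1-1/n$. We show that they imply $\Omega_n$.

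*The residuals $\sigma_t$.* Choose $\varepsilon>0$ such that $\theta_1=(1+2\varepsilon)\theta<\lambda$. Let $N$ be the norm of Lemma 1 for the projection in question. By (3.1) and (5.5), for large $n$ and for the functions $w$ just listed,
$$N\big(\Pi\{(1-\alpha\hat p_t)w\}\big)\le\{(1+\varepsilon)\theta+C\log^{-5/2}n\}N(w)\le\theta_1N(w).\tag{5.7}$$
Because $1-\Pi_0\hat p_t=-\Pi_0\xi_t$, we obtain
$$N(\sigma_0)\le C\log^{-5/2}n,\qquad N(\sigma_t)\le\theta_1N(\sigma_{t-1})+C\lambda^t\log^{-5/2}n.$$
Hence $\|\sigma_t\|_\infty\le C\lambda^t\log^{-5/2}n\le\gamma_{t+1}/2$.

*The residuals $\rho_t$.* Put $M_n=\exp(2D\eta\sqrt{\log n})$. By (5.5) with $w=1$, the row and column averages of $\hat p_t$ are at most 2. Lemma 2(iii), (5.3) and (5.6) give, for large $n$,
$$\|\rho_0\|_\infty\le(r/\delta)M_n,\qquad\|\rho_t\|_\infty\le\lambda M_n\|\rho_{t-1}\|_\infty\quad(1\le t\le J).$$
Now $\log(\Delta/\delta)=\eta\sqrt{\log n}+O(\log\log n)$ and $\log(1/\theta)\ge\alpha^2$. Thus $J+1\le2D\eta\alpha^{-2}\sqrt{\log n}$ for large $n$, and
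$$M_n^{J+1}\le n^{4D^2\eta^2/\alpha^2}=n^{1/(4D^2)}\le n^{\beta/4}.$$
It follows that $\|\rho_t\|_\infty\le n^{-\beta/2}\lambda^t$ for $t\le J$. For $t>J$, (5.7) with $\Pi=\Pi_\Delta$ gives $\|\rho_t\|_\infty\le Cn^{-\beta/2}\lambda^J\theta_1^{t-J}$. In either case $\|\rho_t\|_\infty\le\gamma_{t+1}/2$. □

**PROOF OF LEMMA 4.** Both $p^\sigma$ and $\bar p$ have uniform marginals. By (3.3), therefore,
$$\langle p^\sigma-\bar p,g\rangle=\langle p^\sigma-\bar p,\bar l\rangle=\langle p^\sigma,\bar l\rangle.$$
Each weight $\gamma_t+\alpha\sigma_{t-1}$ belongs to $\mathbf H$. Using (3.3) again,
$$\langle p^\sigma,\bar l\rangle=\gamma_0\mathbb P^{(0)}K\bar l+\sum_{t=1}^T\langle\xi_t,(\gamma_t+\alpha\sigma_{t-1})\bar l\rangle+\langle\gamma_{T+1}+\sigma_T,\bar l\rangle.$$
Define $U$ as the last two terms, after multiplying each summand which contains $\sigma_{t-1}$ by the indicator of $\{\|\sigma_{t-1}\|_\infty\le\gamma_t\}$, $t=1,\dots,T+1$. This changes nothing on $\Omega_n$.

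The first $T$ summands are martingale differences. By (3.2), their variances add up to at most $C\sum_{t\ge1}\gamma_t^2/n_1\le C/(n\log^2n)$. The final summand is at most $C\gamma_{T+1}\le C/n$ in absolute value. □

**PROOF OF LEMMA 5.** Define nonrandom members of $\mathbf S$ by the backward recursion
$$\psi_T=0,\qquad f_t=(I-\Pi^{(t)})g+\Pi^{(t)}\psi_t,\qquad\psi_{t-1}=(1-\alpha\bar p)f_t.$$
Since $\Pi^{(t)}(g-\psi_t)=g-f_t$, (2.4) gives
$$\begin{aligned}\alpha\langle\rho_{t-1}\hat p_t,g\rangle+\langle\rho_t,g-\psi_t\rangle
&=\langle\rho_{t-1},g\rangle-\langle(1-\alpha\hat p_t)\rho_{t-1},f_t\rangle\\
&=\langle\rho_{t-1},g-\psi_{t-1}\rangle+\alpha\langle\xi_t,\rho_{t-1}f_t\rangle.\end{aligned}$$
Summing over $t$,
$$\langle p^\rho-E\rho_0,g\rangle=-\langle E\rho_0,\psi_0\rangle+\langle\rho_0-E\rho_0,g-\psi_0\rangle+\alpha\sum_{t=1}^T\langle\xi_t,\rho_{t-1}f_t\rangle.\tag{5.8}$$

Taylor approximation on the $\omega$-blocks gives $\|(I-\Pi_\omega)g\|_2\le C\omega^s$. By (3.1),
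$$\|\psi_{t-1}\|_2\le\theta\{\|(I-\Pi^{(t)})g\|_2+\|\psi_t\|_2\}.$$
Hence $\|f_t\|_2\le C$ for all $t$. Since $\theta^J\le(\delta/\Delta)^D\le(\delta/\Delta)^s$, we also have
$$\|\psi_0\|_2\le C(\delta^s+\theta^J\Delta^s)\le C\delta^s.$$
By Lemma 2(i), the first term on the right of (5.8) is at most $Cr^2\delta^{s-2}$ in absolute value.

Let $U'$ be the remaining terms, with the $t$th summand multiplied by the indicator of $\{\|\rho_{t-1}\|_\infty\le\gamma_t\}$. These terms are martingale differences. Lemma 2(ii) and (3.2) give
$$EU'^2\le C(r/\delta)^2/n+C\sum_{t\ge1}\gamma_t^2/n_1\le C/(n\log^2n).\qquad\square$$

**PROOF OF LEMMA 6.** The operators $S$, $K$ and the adjoint $K^*$ are contractions of $L_2$. They average over distances at most $2r$ in each coordinate, so they converge to the identity on continuous functions, and hence strongly. In particular, $\bar p=K^*p\to p$ in measure. Since these densities are uniformly bounded,
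$$\|\bar p\,S\tilde l_h-p\,\tilde l_h\|_2\to0.$$

The function $f=S\tilde l_h-\bar l$ belongs to $\mathbf H$. By (3.3) and the definition of $\tilde l_h$, it is orthogonal to both $\bar p\,\bar l$ and $p\,\tilde l_h$. Therefore
$$\alpha\|f\|_2^2\le\langle\bar pf,f\rangle=\langle\bar p\,S\tilde l_h-p\,\tilde l_h,f\rangle,$$
and $\|f\|_2\to0$. Thus $\bar l\to\tilde l_h$ in $L_2$, and so $K\bar l\to\tilde l_h$. □

## References

ABADIE, A. and IMBENS, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* **74** 235–267.

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BICKEL, P. J. and RITOV, Y. (2003). Nonparametric estimators which can be "plugged-in." *Ann. Statist.* **31** 1033–1053.

BICKEL, P. J., RITOV, Y. and WELLNER, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* **19** 1316–1346.

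DEMING, W. E. and STEPHAN, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.* **11** 427–444.

DUDLEY, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40** 40–50.

ECKSTEIN, S. and NUTZ, M. (2022). Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* **54** 5922–5948.

GROSS, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* **57** 1548–1566.

HALL, P. and WAND, M. P. (1996). On the accuracy of binned kernel density estimators. *J. Multivariate Anal.* **56** 165–184.

HOLZMANN, H. and MEISTER, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

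KIM, J., KIM, Y.-H. and PARK, C. (2026). Extension of coupling via the projection of optimal transport. arXiv:2603.27535.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

PENG, H. and SCHICK, A. (2002). On efficient estimation of linear functionals of a bivariate distribution with known marginals. *Statist. Probab. Lett.* **59** 83–91.

ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman* 335–421. IMS, Beachwood, OH.

SEGERS, J., SIBUYA, M. and TSUKAHARA, H. (2017). The empirical beta copula. *J. Multivariate Anal.* **155** 35–51.

WANG, S. and PENG, H. (2023). Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints. arXiv:2302.14768.
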